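# Locally minimax risk minimization with convex objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a single estimator is optimal, instance by instance and in finite samples, for Lipschitz stochastic convex optimization in $\mathbb R^d$. The estimator averages empirical risk minimizers over half-samples and has no tuning parameter. For every distribution $P$ and every $\rho$ between a constant multiple of $d$ and the sample size $n$, its expected excess risk is at most a numerical constant times the minimax risk over the Hellinger ball of squared radius $\rho/n$ around $P$, plus a remainder exponentially small in $\rho$. The result needs no smoothness, curvature, uniqueness of the minimizer, or constraint qualification. Both the lower limit on $\rho$ and the remainder are necessary, and empirical risk minimization and its variance-regularized version can miss the benchmark by a factor of $\sqrt d$. We also identify the local minimax risk explicitly, and we reduce the remainder in the variance-based oracle inequality from order $d\log n/n$ to the optimal $\sqrt d/n$.

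## 1 Introduction

We determine the best trade-off between approximation and estimation error available in a given convex stochastic program, and we give a procedure that attains it. Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter $D$. For each $x$ in a sample space $\mathcal X$, let $\ell(\cdot,x)$ be convex and $L$-Lipschitz in the Euclidean norm. Given $X_1,\dots,X_n$ drawn i.i.d. from $P$, we wish to make the excess risk

$$\mathcal E_P(\theta):=R_P(\theta)-\min_{\Theta}R_P,\qquad R_P(\theta):=\mathbb E_P[\ell(\theta,X)],\tag{1}$$

small. The excess risk involves only bounded differences of losses, so it is defined for every $P$.

The worst-case rate $LD/\sqrt n$ says little about any particular problem. Duchi and Namkoong [12] showed that a convex, distributionally robust surrogate for variance regularization satisfies, with high probability,

$$R_P(\widehat\theta)\le\inf_{\theta\in\Theta}\Big\{R_P(\theta)+C\sqrt{\frac{d\log n}{n}\operatorname{Var}(\ell(\theta,X))}\Big\}+C\,\frac{dLD\log n}{n}.\tag{2}$$

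Separately, they proved fast rates under growth conditions and found an asymptotic loss of efficiency in smooth problems. They asked how far such procedures can be separated from empirical risk minimization (ERM), and how variance-based guarantees connect with those that come from curvature. Both questions lead to a more basic one: how well can a given instance be solved from $n$ observations, and can one procedure do that well on all instances?

We measure the difficulty of an instance in the manner of Hájek and Le Cam, but without taking limits. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the *local minimax risk* is

$$\mathfrak M_n(P,\rho):=\inf_{\widehat\theta}\ \sup\Big\{\mathbb E_{Q^n}[\mathcal E_Q(\widehat\theta)]:H^2(P,Q)\le\frac\rho n\Big\}.\tag{3}$$

The estimators in this infimum know the center $P$ and may be designed for it.

Our estimator knows nothing about $P$. Let $m=\lceil n/2\rceil$, and for $S\subset[n]$ let $P_S$ be the empirical distribution of $(X_i)_{i\in S}$. Define

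$$\bar\theta_n:=\binom nm^{-1}\sum_{|S|=m}\theta_S,\qquad \theta_S\in\operatorname*{argmin}_{\theta\in\Theta}\mathbb E_{P_S}[\ell(\theta,X)],\tag{4}$$

breaking ties by any measurable rule that ignores the order of the observations. Our main result (Theorem 3) applies whenever the model contains the linear losses, as the class of all convex Lipschitz losses does. It states that for a numerical constant $C$,

$$\mathbb E[\mathcal E_P(\bar\theta_n)]\le C\,\mathfrak M_n(P,\rho)+\frac{CLD}{\sqrt n}e^{-\rho/C}\qquad\text{for all $P$ and all }Cd\le\rho\le n.\tag{5}$$

In Section 2 we bound the risk of $\bar\theta_n$ by two explicit moduli. The main one is the amount by which the optimal value of the population problem falls under a Gaussian tilt, so it combines variance and curvature in a single quantity. In Section 3 we show that no estimator can improve on either modulus locally, and that ERM does not attain them.

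In Section 4 we return to inequality (2). Averaging robust solutions in place of empirical minimizers gives an oracle inequality with the optimal remainder $\sqrt d/n$. On the other hand, no estimator satisfies both (2) and (5). Where variance regularization beats the local benchmark, it is superefficient.

### Related Work

Variance penalization is due to Maurer and Pontil [20], and Xu and Zeevi [28] sharpened the localized bounds of [12]. These analyses use uniform convergence, so they depend on the complexity of the entire loss class. For convex losses this is wasteful, and ERM itself can overfit [25, 14, 5]. Carmon, Livni and Yehudayoff [7] bound its excess risk by $LD(n^{-1/2}+d/n)$ up to logarithms. We borrow their decomposition of the loss into a linear part and a nonnegative part.

Asymptotic local minimax optimality is known for smooth constrained problems [13] and for nonsmooth problems with an active manifold [11]. Zhu et al. [31] define a finite-sample local complexity for first-order methods and attain it, up to logarithms, in one dimension. Khamaru [17] gives non-asymptotic instance-dependent bounds under constraints. The two results closest to ours are those of Jiang and Pananjady [16] and Yang and Yuan [29]. The former prove finite-sample instance optimality, up to logarithms, for smooth and strongly convex problems. The latter treat linear objectives with Gaussian noise, with finite-sample constants that depend on the radius of the neighborhood. We know of no earlier result that covers general convex losses with numerical constants.

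The estimator (4) is the subsampled form of bagging [1, 4], whose stability is studied in [26]. Montasser [22] and Hanneke and Shaeiri [15] analyze bagging for adversarially robust classification by leave-one-out arguments. In [15], a witness is fixed for each leave-one-out error before averaging over subsamples. Our Lemma 3 does the same with tangent planes, and then uses an offset Rademacher process [19]. The order $\sqrt d/n$ for noiseless problems is not our discovery: its online counterparts appear in nested convex body chasing [3] and in Sakaue's regret bounds [23, 24].

**Notation.** We write $C$ for a numerical constant that may change between occurrences, and $a\lesssim b$ for $a\le Cb$. The symbols $Z$ and $Z'$ denote standard Gaussian vectors, and $\varepsilon_i$ denote independent random signs. We abbreviate $\mathbb E_P[f(\theta,X)]$ to $Pf(\theta)$, and we drop the subscript from $R_P$ and $\mathcal E_P$ when it is clear. Losses are extended from $\Theta$ to convex $L$-Lipschitz functions on $\mathbb R^d$. Throughout, $c_0=2^{-12}$.

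## 2 The Local Trade-off Between Risk and Noise

### 2.1 Two moduli

Fix a minimizer $\theta^\star$ of $R$ over $\Theta$. Subdifferentials commute with expectation, so there is a measurable choice $g(x)\in\partial\ell(\theta^\star,x)$ with $\langle Pg,\theta-\theta^\star\rangle\ge0$ on $\Theta$. Our results hold for any such $\theta^\star$ and $g$. Put $\xi(x)=Pg-g(x)$ and $\Sigma=\operatorname{Cov}(\xi(X))$, and define $B$ by

$$\ell(\theta,x)-\ell(\theta^\star,x)=B(\theta,x)-\langle\xi(x),\theta-\theta^\star\rangle.\tag{6}$$

Then $B(\cdot,x)$ is convex, $3L$-Lipschitz, nonnegative on $\Theta$, and zero at $\theta^\star$. Moreover $PB=\mathcal E$, $P\xi=0$ and $\|\xi\|\le2L$.

The first modulus balances the noise at the optimum against the growth of the risk:

$$\omega(t):=\mathbb E\sup_{\theta\in\Theta}\Big\{\frac1{\sqrt t}\langle\Sigma^{1/2}Z,\theta-\theta^\star\rangle-\mathcal E(\theta)\Big\}.\tag{7}$$

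It is nonincreasing in $t$. Suprema of this form also govern constrained least squares [8].

The second modulus accounts for rare events. It measures the effect of a small tilt after a set of probability $r/n$ has been removed. For $r\ge1$, let

$$\Lambda(\lambda):=\sup_{\theta\in\Theta,\ P(A)\le r/n}\big\{\lambda\|\theta-\theta^\star\|-P[B(\theta)1_{A^c}]\big\},\qquad \Delta_r:=\sup_{0\le\lambda\le Lr/n}\frac{\Lambda(\lambda)}{1+n^2\lambda^2/(L^2r)}.\tag{8}$$

Because $\Lambda(\lambda)\le\lambda D$ and $P[B(\theta)1_A]\le3L\|\theta-\theta^\star\|P(A)$, we have

$$\Delta_r\le\min\Big\{\frac{LD\sqrt r}{n},\ \sup_{\theta\in\Theta}\Big(\frac{4Lr}n\|\theta-\theta^\star\|-\mathcal E(\theta)\Big)\Big\}.\tag{9}$$

### 2.2 The risk of the averaged minimizer

**Theorem 1.** *There is a numerical constant $C$ such that for every $P$ and all $Cd\le r\le n$,*

$$\mathbb E[\mathcal E(\bar\theta_n)]\le\omega(c_0n)+C\Delta_r+\frac{CLD}ne^{-r/C}.\tag{10}$$

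*In addition, for every $n$,*

$$\mathbb E[\mathcal E(\bar\theta_n)]\le\omega(c_0n)+\frac{CLD\sqrt d}{n}\lesssim D\sqrt{\frac{\operatorname{tr}\Sigma}n}+\frac{LD\sqrt d}n.\tag{11}$$

We prove the theorem in Section B. The average (4) need not be computed exactly. Using $T$ independent random half-samples changes the expected risk by at most $LD/\sqrt T$, so polynomially many convex programs suffice for any inverse-polynomial accuracy.

**Example 1** (Growth conditions). Suppose $\mathcal E(\theta)\ge\mu\|\theta-\theta^\star\|^\gamma$ on $\Theta$ for some $\gamma>1$. Inequalities (9) and (10), with the equivalence of Gaussian moments, give

$$\mathbb E[\mathcal E(\bar\theta_n)]\le C_\gamma\,\mu^{-\frac1{\gamma-1}}\Big(\frac{\operatorname{tr}\Sigma}n+\frac{L^2r^2}{n^2}\Big)^{\frac\gamma{2(\gamma-1)}}+\frac{CLD}ne^{-r/C}.$$

The corresponding bound in [12, Section 4.1] has $L^2d\log(n/d)/n$ inside the parentheses. Here the leading term has no dimension factor and uses only the noise at the optimum. If instead $\mathcal E(\theta)\ge\frac12(\theta-\theta^\star)^\top V(\theta-\theta^\star)$ with $V\succ0$, then $\omega(t)\le\operatorname{tr}(V^{-1}\Sigma)/(2t)$, the classical efficient rate. ◇

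## 3 Local Optimality

A lower bound requires the model to contain some alternatives to $P$. Apart from reweightings of $P$, we use only the following.

**Assumption A.** *For each unit vector $v$ there is $x_v\in\mathcal X$ such that $\ell(\theta,x_v)-L\langle v,\theta\rangle$ is constant on $\Theta$.*

This holds in the standard model of stochastic convex optimization, where an observation is an arbitrary convex $L$-Lipschitz function. It also holds for least-absolute-deviation and Huber regression with covariates in a ball and unrestricted responses. It places no restriction on $P$.

**Theorem 2.** *Let Assumption A hold. There is a numerical constant $C$ such that for every $P$ and all $Cd\le r\le n/C$,*

$$\omega(c_0n)+\Delta_r\le C\,\mathfrak M_n(P,Cr)+\frac{CLD}{\sqrt n}e^{-r/C}.$$

We prove this in Section C. Taking $r$ to be a small constant multiple of $\rho$ in Theorems 1 and 2 gives our main result.

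**Theorem 3.** *Let Assumption A hold. There is a numerical constant $C$ such that for every $P$ and all $Cd\le\rho\le n$,*

$$\mathbb E[\mathcal E_P(\bar\theta_n)]\le C\,\mathfrak M_n(P,\rho)+\frac{CLD}{\sqrt n}e^{-\rho/C}.$$

Applying Theorems 1 and 2 at each $Q$ in the ball also identifies the benchmark. Up to constant factors in its value and in $\rho$, and up to the exponential remainder, $\mathfrak M_n(P,\rho)$ is the largest value of $\omega(c_0n)+\Delta_r$ over the ball, where $r\asymp\rho$. The restriction $n\ge Cd$ excludes only the regime in which $H^2\lesssim d/n$ is no longer a local constraint.

### 3.1 Empirical risk minimization is not locally optimal

In the following examples we adjoin the linear losses to $\mathcal X$, so that Assumption A holds.

**Example 2.** We use a construction of Feldman [14]. Let $\Theta$ be the unit ball, let $d$ be large, and let $n=d^2$. Choose a set $\mathcal W$ of unit vectors with pairwise inner products at most $\frac12$ and $\log_2|\mathcal W|\asymp d$. With probability $q=\log_2|\mathcal W|/(2n)$, let $X$ be a uniformly random subset of $\mathcal W$; otherwise let $X=\emptyset$. Set

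$$\ell(\theta,x)=\max_{w\in x}\big(\langle w,\theta\rangle-\tfrac12\big)_+,\qquad\ell(\theta,\emptyset)=0.$$

With probability at least $\frac12$, at most $\log_2|\mathcal W|$ observations are of the first kind. Given this, with probability at least $1-1/e$ some $w\in\mathcal W$ belongs to none of them. Such a $w$ has zero loss on the whole sample. It therefore minimizes both the empirical risk and the robust risk of [12], at every radius, although $\mathcal E(w)=q/4\asymp d/n$.

Now let $\rho=Cd$. Every $Q$ in the ball has $Q(X\ne\emptyset)\le(\sqrt q+\sqrt{\rho/n})^2\lesssim d/n$, and hence $\operatorname{tr}\Sigma_Q\lesssim d/n$. By (11), the right side of (5) is $O(\sqrt d/n)$. ◇

### 3.2 The radius and the remainder are necessary

**Example 3** (The radius). On the unit ball, let $\ell(\theta,x)=\frac12\|\theta\|^2-\langle x,\theta\rangle$, and let $P$ range over product distributions on $\{\pm d^{-1/2}\}^d$. By Assouad's lemma [27], every estimator has $\mathbb E[\mathcal E_P]\gtrsim1/n$ for some such $P$.

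For fixed $P$, the gradient $g$ at $\theta^\star=\mathbb E_PX$ has mean zero, covariance at most $I/d$, and norm at most $2$. Cauchy–Schwarz gives $\|Qg\|\le2H/\sqrt d+2H^2$, where $H=H(P,Q)$. Also, $R_Q$ is $\frac12$-strongly convex when $H^2\le\frac12$. The constant estimator $\theta^\star$ thus shows that

$$\mathfrak M_n(P,\rho)\lesssim\frac{\rho}{dn}+\frac{\rho^2}{n^2}.$$

If $n=d^2$ and $\log d\ll\rho\ll d$, the right side of (5) is $o(1/n)$, so no estimator satisfies the inequality. ◇

**Example 4** (The remainder). Let $\Theta=[-1,1]$, $\mathcal X=\{\pm1\}$ and $\ell(\theta,x)=x\theta$. Let $P_\pm$ have means $\pm\mu$, where $\mu=3\sqrt{\rho/n}\le\frac12$. The sign of the mean is constant on each of the two balls, so $\mathfrak M_n(P_\pm,\rho)=0$. The Kullback–Leibler divergence between $P_+^n$ and $P_-^n$ is $O(\rho)$. By the two-point bound [27, Theorem 2.2], every estimator has risk at least $e^{-C\rho}/\sqrt n$ at one of the two. ◇

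## 4 Consequences for Variance Regularization

### 4.1 The optimal remainder

Suppose the losses take values in $[0,M]$ on $\Theta$. We use the Lagrangian form of the robust risk of [12], also studied in [18]. For $\tau>0$, it is

$$\sup_{Q\ll P_S}\Big\{Q\ell(\theta)-\frac\tau2\chi^2(Q\|P_S)\Big\}=\min_{c\in[0,M]}\big\{c+P_S\psi_\tau(\ell(\theta)-c)\big\},\tag{12}$$

where $\psi_\tau(u)=\sup_{\beta\ge-1}\{(1+\beta)u-\tau\beta^2/2\}$. Let $(\theta_S,c_S)$ minimize the convex function in braces on the right over $\Theta\times[0,M]$. Let $\bar\theta_n^{\,\tau}$ be the average of these $\theta_S$, as in (4).

**Theorem 4.** *For every $P$, $n$ and $\tau>0$,*

$$\mathbb E[R(\bar\theta_n^{\,\tau})]\le\inf_{\theta\in\Theta}\Big\{R(\theta)+\frac{\operatorname{Var}(\ell(\theta,X))}{2\tau}\Big\}+\frac{16\tau(d+1)}n+\frac{C(LD+M)\sqrt d}n.$$

The proof is in Section D. With $\tau=\sigma\sqrt{n/d}$, the estimator competes with every $\theta$ whose loss has variance at most $\sigma^2$, with error of order

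$$\sigma\sqrt{\frac dn}+\frac{(LD+M)\sqrt d}n.\tag{13}$$

Unlike (2), this bound is in expectation and is tuned to $\sigma$. It has no logarithms, and its remainder is smaller by a factor of $\sqrt d$.

Both terms in (13) are necessary on the unit ball when $d\le n$ and $\sigma\le d^{-1/2}$. Take $\ell(\theta,(j,y))=|\theta_j-y|$.

- Give each $j\in[d]$ probability $1/(2n)$ and a fixed unknown label $\pm d^{-1/2}$, and put the remaining mass on the zero loss. Each $j$ is unseen with probability at least $\frac12$. The minimax excess risk is therefore at least $\sqrt d/(4n)$, although the optimal loss has variance zero.
- Let $j$ be uniform, and let $y=\pm\sigma$ with a bias of size $\frac12\sqrt{d/n}$ whose sign depends on $j$. The optimal loss has variance at most $\sigma^2$, and Assouad's lemma gives a lower bound of order $\sigma\sqrt{d/n}$.

### 4.2 Beating the local benchmark is superefficiency

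In the median example of [12, Section 3.3], the robust solution has excess risk $O(\log n/n)$, while that of ERM is of order $n^{-1/2}$. There $\mathcal E(\theta)=|\theta|/\sqrt n$ on $[-1,1]$ and $\Sigma\asymp1$, so $\omega(c_0n)\asymp n^{-1/2}$. The slower rate is thus the locally minimax one. The next example, an instance of the constrained risk inequality of Brown and Low [2], shows that the faster rate has a cost elsewhere.

**Example 5.** Let $\Theta=[0,1]$, $\mathcal X=\{\pm1\}$ and $\ell(\theta,x)=x\theta$. Let $P_\pm$ have means $\pm\mu$, where $\mu=\frac18\sqrt{\log n/n}$. The loss at $\theta=0$ has variance zero. An estimator satisfying (2) with probability $1-1/n$ therefore has $\mathbb E_+[\widehat\theta]\lesssim\log n/(n\mu)\lesssim n^{-1/4}$. Since $1+\chi^2(P_-^n\|P_+^n)\le e^{8n\mu^2}=n^{1/8}$, Cauchy–Schwarz gives $\mathbb E_-[\widehat\theta]\to0$. The excess risk under $P_-$ is then of order $\sqrt{\log n/n}$, whereas the right side of (5) is $O(n^{-1/2})$. ◇

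## 5 Discussion

The moduli $\omega$ and $\Delta_r$ describe the finite-sample difficulty of Lipschitz convex problems, and averaging over half-samples attains them. This answers the two questions from the introduction in the local minimax sense. Variance and curvature enter together through (7). ERM can be improved by a factor of $\sqrt d$, but no estimator improves on (4) by more than a constant factor uniformly over a neighborhood, apart from the exponential remainder.

Several questions remain. Our bounds are in expectation, and we have not determined local minimax quantiles at high confidence. The constants are large. Finally, the estimator (4) does not refer to a norm, while our proofs use Euclidean structure. We do not know whether Theorem 3 holds with a numerical constant for losses that are Lipschitz in an arbitrary norm.

## A Preliminaries

In all proofs we rescale and translate so that $L=1$ and $\theta^\star=0$. Define

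$$\varphi(y):=\sup_{\theta\in\Theta}\{\langle y,\theta\rangle-\mathcal E(\theta)\},\qquad\text{so that}\qquad\omega(t)=\mathbb E\varphi(\Sigma^{1/2}Z/\sqrt t).$$

The function $\varphi$ is convex and nonnegative with $\varphi(0)=0$. Hence $\varphi(ay)\le a\varphi(y)$ for $a\in[0,1]$.

We use two consequences of Jensen's inequality inside expectations of convex functions.

- Independent mean-zero coefficients bounded by $a$ may be replaced by $a\varepsilon_i$, and these by $bZ_i$ for any $b\ge a\sqrt{\pi/2}$, without decreasing the expectation.
- Increasing the covariance of a centered Gaussian vector does not decrease the expectation.

Call a random vector or scalar $e$ *negligible* if, for a numerical constant $C$,

$$\mathbb E\|ne\|^2\le Cd\qquad\text{and}\qquad\mathbb E\exp(\|ne\|/C)\le e^{Cd}.$$

Sums, constant multiples and conditional expectations of negligible vectors are negligible. Let $\bar\Lambda(\lambda)=\Lambda(\lambda)$ for $\lambda\le r/n$, and $\bar\Lambda(\lambda)=D\lambda$ otherwise. If $e$ is negligible and $r/d$ exceeds a large enough constant, then (8) and Markov's inequality give

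$$\mathbb E\bar\Lambda(\|e\|)\le\Big(1+\frac{\mathbb E\|ne\|^2}r\Big)\Delta_r+D\,\mathbb E\big[\|e\|1\{\|ne\|>r\}\big]\le C\delta_r,\qquad\delta_r:=\Delta_r+\frac Dne^{-r/C}.\tag{14}$$

Only a fixed number of negligible vectors occur below, so one choice of constants serves for all of them. Note that $\varphi(e)\le\bar\Lambda(\|e\|)$. By convexity, for any random vector $Y$, any negligible $e$ and any numerical $\kappa\in(0,1)$,

$$\mathbb E\varphi(Y+e)\le\mathbb E\varphi\Big(\frac Y{1-\kappa}\Big)+\mathbb E\varphi\Big(\frac e\kappa\Big)\le\mathbb E\varphi\Big(\frac Y{1-\kappa}\Big)+C\delta_r.\tag{15}$$

The next two lemmas supply our negligible vectors; we prove them in Section E. Let $[u]_\kappa$ denote $u$ clipped to $[-\kappa,\kappa]$.

**Lemma 1.** *Let $\nu$ be a finite measure. Let $w$ be an $\mathbb R^q$-valued function with $\int ww^\top d\nu\preceq I$, and let $u$ be a vector-valued function with $\|u\|\le3$. Then*

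$$\eta(Z):=\int\big(\langle w,Z\rangle-[\langle w,Z\rangle]_\kappa\big)\,u\,d\nu$$

*satisfies $\mathbb E\|\eta(Z)\|^2\le9q/\kappa^2$ and $\|\eta(Z)\|\le3\|Z\|^2/\kappa$. In particular, $\eta(Z)/n$ is negligible if $q\le d+1$ and $\kappa$ is a numerical constant.*

**Lemma 2.** *Let $\Xi\in\mathbb R^{d\times N}$ have columns $\xi(X_1),\dots,\xi(X_N)$, with $X_i$ i.i.d. from $P$. There is a matrix $\Xi_0$, depending on $\Xi$, such that $\Xi_0\Xi_0^\top\preceq N\Sigma$ and $(\Xi-\Xi_0)Z'/n$ is negligible for $Z'$ independent of $\Xi$.*

Lemma 2 replaces the Wasserstein central limit theorem of Zhai [30], which has the same order up to a logarithm.

## B Proof of Theorem 1

The first lemma bounds the risk of any averaged rule by the training performance of its components. For $\tau\ge0$, let $h_\tau(u)=\sup_{|\beta|\le1}\{\beta u-\tau\beta^2/2\}$, so that $h_0(u)=|u|$.

**Lemma 3.** *Let $K\subset\mathbb R^p$ be compact and convex, with $p\le d+1$. Let $f(\cdot,x)$ be convex, $3$-Lipschitz and uniformly bounded on $K$. Let $z_S\in K$ be a symmetric measurable function of $(X_i)_{i\in S}$, and let $\bar z$ be its average over the $m$-subsets of $[n]$. For every $\tau\ge0$ and continuous $\Omega:K\to\mathbb R$, there is a negligible $e$ such that*

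$$\mathbb E[Pf(\bar z)]\le\mathbb E\big[P_S(f+h_\tau\circ f)(z_S)+\Omega(z_S)\big]+\frac{8\tau p}m+\mathbb E\sup_{z\in K}\{\langle e,z\rangle-\Omega(z)\}.$$

The second lemma shows that the sample inherits the growth of the trimmed population risk.

**Lemma 4.** *Let $|S|=m$, $r\le n$ and $\lambda>0$. With probability at least $1-4\cdot10^de^{-r/16}$,*

$$P_SB(\theta)\ge\lambda\|\theta\|-\Lambda(100\lambda)\qquad\text{for all }\theta\in\Theta.$$

We prove the lemmas in Sections B.1 and B.2. To deduce the theorem, define

$$\Omega(\theta)=\max_{j=0,\dots,\lfloor r/100\rfloor}\Big\{\frac jn\|\theta\|-\Lambda\Big(\frac{100j}n\Big)\Big\},$$

so that $0\le\Omega\le rD/n$. By Lemma 4 and a union bound, $\Omega\le P_SB$ on $\Theta$ except with probability $4r10^de^{-r/16}$. For $r\ge Cd$, it follows that

$$\mathbb E[\Omega(\theta_S)]\le\mathbb E[P_SB(\theta_S)]+C\delta_r.$$

If $e$ is negligible, so is $W=100(\|e\|+1/n)$. When $W\le r/n$, the index $j=\lceil n\|e\|\rceil$ occurs in the definition of $\Omega$, and therefore $\sup_\theta\{\langle e,\theta\rangle-\Omega(\theta)\}\le\Lambda(W)$. Otherwise this supremum is at most $DW$. By (14), its expectation is at most $C\delta_r$. Lemma 3 with $f=B$ and $\tau=0$ now gives

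$$\mathbb E[\mathcal E(\bar\theta_n)]\le3\,\mathbb E[P_SB(\theta_S)]+C\delta_r.\tag{16}$$

Since $\theta_S$ minimizes the empirical risk, (6) gives $P_SB(\theta_S)\le\langle P_S\xi,\theta_S\rangle$. We can replace $\theta_S$ by $\bar\theta_n$ in this correlation. Let $\bar\xi=\frac1n\sum_{i\le n}\xi(X_i)$. The terms with $i\notin S$ have mean zero and are independent of $\theta_S$, so

$$\mathbb E\langle P_S\xi,\theta_S\rangle=\frac nm\,\mathbb E\langle\bar\xi,\theta_S\rangle=\frac nm\,\mathbb E\langle\bar\xi,\bar\theta_n\rangle.$$

As $n/m\le2$, the definition of $\varphi$ gives $\frac{3n}m\langle\bar\xi,\bar\theta_n\rangle\le\frac12\mathcal E(\bar\theta_n)+\frac12\varphi(12\bar\xi)$. Substituting into (16) and rearranging,

$$\mathbb E[\mathcal E(\bar\theta_n)]\le\mathbb E\varphi(12\bar\xi)+C\delta_r.$$

Finally we symmetrize, pass to Gaussian multipliers, and use Lemma 2 with (15) at $\kappa=\frac12$:

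$$\mathbb E\varphi(12\bar\xi)\le\mathbb E\varphi\Big(\frac{24}n\Xi\varepsilon\Big)\le\mathbb E\varphi\Big(\frac{32}n\Xi Z'\Big)\le\mathbb E\varphi\Big(\frac{64}n\Xi_0Z'\Big)+C\delta_r\le\omega(c_0n)+C\delta_r.$$

This proves (10).

For (11), repeat the argument with $\Omega=0$. Lemma 4 is then not needed, and each negligible term contributes at most $D\,\mathbb E\|e\|\lesssim D\sqrt d/n$. The second inequality in (11) follows from $\omega(t)\le D\sqrt{\operatorname{tr}\Sigma/t}$. ∎

### B.1 Proof of Lemma 3

Draw one more observation $X_{n+1}$. Let $\bar z_{-i}$ be the average of $z_S$ over the $m$-subsets of $[n+1]\setminus\{i\}$. Condition on all $n+1$ observations. For each $i$, fix an affine function $a_i(z)=\langle g_i,z\rangle+b_i$, with $\|g_i\|\le3$, that minorizes $f(\cdot,X_i)$ and agrees with it at $\bar z_{-i}$.

Let $(S,S')$ be a uniformly random pair of disjoint $m$-subsets of $[n+1]$. Given that $i\in S'$, the set $S$ is uniform among the $m$-subsets avoiding $i$. Because $a_i$ is affine,

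$$\frac1{n+1}\sum_{i=1}^{n+1}f(\bar z_{-i},X_i)=\mathbb E_{S,S'}\Big[\frac1m\sum_{i\in S'}a_i(z_S)\Big].$$

The left side has expectation $\mathbb E[Pf(\bar z)]$. Write $h=h_\tau$. The function $u+h(u)$ is nondecreasing and $a_i\le f(\cdot,X_i)$. It therefore suffices to bound $\Gamma/m$, where

$$\Gamma:=\mathbb E_{S,S'}\sup_{z\in K}\Big\{\sum_{i\in S'}a_i(z)-\sum_{i\in S}\big(a_i(z)+h(a_i(z))\big)-m\Omega(z)\Big\}.$$

Generate $(S,S')$ by choosing $m$ disjoint ordered pairs of indices at random and letting a sign $\varepsilon_j$ decide which member of pair $j$ goes to $S'$. Put $\zeta(u)=u+h(u)/2$, which is $\frac32$-Lipschitz. An index contributes $\zeta(a_i)-h(a_i)/2$ if it lies in $S'$, and $-\zeta(a_i)-h(a_i)/2$ if it lies in $S$.

Split the supremum between the first and second members of the pairs, assigning half of $m\Omega$ to each. The two halves have the same law. Relabeling the first members as $1,\dots,m$, we obtain

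$$\Gamma\le\mathbb E\sup_z\Big\{\sum_{j=1}^m\big(2\varepsilon_j\zeta(a_j)-h(a_j)\big)-m\Omega\Big\}\le\mathbb E\sup_z\Big\{\sum_{j=1}^m\big(4Z_ja_j-h(a_j)\big)-m\Omega\Big\}.\tag{17}$$

The second step uses $3\sqrt{\pi/2}\le4$ and the contraction inequality with an offset [21]. That inequality states that $\mathbb E\sup_z\{c(z)+\sum_j\varepsilon_j\phi(a_j(z))\}\le\mathbb E\sup_z\{c(z)+\operatorname{Lip}(\phi)\sum_j\varepsilon_ja_j(z)\}$ for any function $c$.

Condition on the pairs. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\{(\langle g_j,z\rangle)_{j\le m}:z\in\mathbb R^p\}$, which has rank $q\le p$. Put $\beta_j=4[(\Pi Z)_j]_{1/4}$. Then $|\beta_j|\le1$, so $h(a_j)\ge\beta_ja_j-\tau\beta_j^2/2$, and $\mathbb E\|\beta\|^2\le16p$. The sum $\sum_j(4Z_j-\beta_j)b_j$ does not depend on $z$ and has mean zero. Also, $\sum_jZ_jg_j=\sum_j(\Pi Z)_jg_j$. Thus (17) yields

$$\Gamma\le8\tau p+\mathbb E\sup_z\{4\langle\eta,z\rangle-m\Omega(z)\},\qquad\eta=\sum_{j=1}^m\big((\Pi Z)_j-[(\Pi Z)_j]_{1/4}\big)g_j.$$

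Write $\Pi=UU^\top$, where $U\in\mathbb R^{m\times q}$ has orthonormal columns and rows $w_j$. Then $(\Pi Z)_j=\langle w_j,U^\top Z\rangle$ and $\sum_jw_jw_j^\top=I$. Lemma 1 with counting measure shows that $e=4\eta/m$ is negligible, uniformly over everything on which we have conditioned. ∎

### B.2 Proof of Lemma 4

We convert the bound on an average into a family of random constraints. We then use the sampling argument of Clarkson and Shor [9], which is also familiar from scenario optimization with discarded constraints [6].

Fix $\varrho>\Lambda(100\lambda)/\lambda$. Let $F$ be the event that some $\theta_1\in\Theta$ has $\|\theta_1\|=\varrho$ and $P_SB(\theta_1)\le\lambda\varrho$. Outside $F$, convexity and $B(0,\cdot)=0$ give $P_SB(\theta)\ge\lambda\|\theta\|$ whenever $\|\theta\|\ge\varrho$. Hence $P_SB(\theta)\ge\lambda\|\theta\|-\lambda\varrho$ on all of $\Theta$. It suffices to show that $\mathbb P(F)\le4\cdot10^de^{-r/16}$ and then let $\varrho$ decrease to $\Lambda(100\lambda)/\lambda$.

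Put $k=r/48$ and $T=m\lambda\varrho/k$, and let $U_i$ be independent and uniform on $[0,1]$. Say that $\theta$ *violates* $i\in S$ if $B(\theta,X_i)>TU_i$. For fixed $\theta$, this has probability $\pi(\theta)=P\min\{1,B(\theta)/T\}$. We claim that

$$\pi(\theta)>r/n\qquad\text{for all }\theta\in\Theta\text{ with }\|\theta\|\ge\varrho/2.\tag{18}$$

Otherwise $A=\{B(\theta)>T\}$ satisfies $P(A)\le r/n$ and $P[B(\theta)1_{A^c}]\le Tr/n\le48\lambda\varrho$. This gives $\Lambda(100\lambda)\ge50\lambda\varrho-48\lambda\varrho$, contradicting the choice of $\varrho$.

Let $\mathcal V$ be a $\frac12$-net of the unit sphere with $|\mathcal V|\le5^d$. For $v\in\mathcal V$ and $I\subset S$, let $\theta(v,I)$ be the point of least norm in the closed convex set

$$\{\theta\in\Theta:\langle v,\theta\rangle\ge\varrho/2,\ \theta\text{ violates no }i\in I\},$$

when this set is nonempty. Take $I$ to be a uniformly random subset of $S$. Let $F'$ be the event that, for some $v\in\mathcal V$, the point $\theta(v,I)$ exists and violates at most $2k$ indices.

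*Upper bound on $\mathbb P(F')$.* Fix $v$, and condition on $I$ and $(X_i,U_i)_{i\in I}$. By (18), the point $\theta(v,I)$ violates each remaining index independently with probability more than $r/n$. Apply Markov's inequality to $2^{-V}$, where $V$ is the number of violations, and then average over $I$. This gives

$$\mathbb P(F')\le5^d4^k\,\mathbb E\Big(1-\frac r{2n}\Big)^{m-|I|}=5^d4^k\Big(1-\frac r{4n}\Big)^m\le5^d4^ke^{-r/8}.$$

*Lower bound on $\mathbb P(F')$.* Fix observations in $F$ and a corresponding $\theta_1$. The expected number of indices it violates is at most $m\lambda\varrho/T=k$. With probability at least $\frac12$, it therefore violates at most $2k$. In that case, let $I_0$ be the set of indices it does not violate, and choose $v\in\mathcal V$ with $\langle v,\theta_1\rangle\ge\varrho/2$. Then $\theta_2=\theta(v,I_0)$ exists.

The convex sets

$$\{\theta\in\Theta:\langle v,\theta\rangle\ge\varrho/2,\ \|\theta\|<\|\theta_2\|,\ \theta\text{ does not violate }i\},\qquad i\in I_0,$$

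have empty intersection. By Helly's theorem, some $J\subset I_0$ with $|J|\le d+1$ satisfies $\theta(v,J)=\theta_2$. Whenever $J\subset I\subset I_0$, we have $\theta(v,I)=\theta_2$, and so $F'$ occurs. Consequently

$$\mathbb P(F')\ge\tfrac12\,2^{-(d+1)}4^{-k}\,\mathbb P(F).$$

Together the two bounds give $\mathbb P(F)\le4\cdot10^d16^ke^{-r/8}\le4\cdot10^de^{-r/16}$. ∎

## C Proof of Theorem 2

Write $\mathfrak M=\mathfrak M_n(P,Cr)$ for a large enough constant $C$. The theorem follows from the two inequalities

$$\Delta_r\le32\,\mathfrak M\qquad\text{and}\qquad\omega(c_0n)\lesssim\mathfrak M+\delta_r+\frac D{\sqrt n}e^{-r/C},\tag{19}$$

which we prove in turn.

### C.1 The modulus for rare events

Put $\epsilon=r/n\le\frac16$. Fix a unit vector $v$ and a set $A$ with $P(A)\le\epsilon$, and define

$$f(\lambda)=\sup_{\theta\in\Theta}\{\lambda\langle v,\theta\rangle-P[B(\theta)1_{A^c}]\}.$$

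This function is convex and nonnegative, and $f(0)=0$.

We have $\|P[\xi1_{A^c}]\|=\|P[\xi1_A]\|\le2\epsilon$. There is therefore a measure $\nu$ of mass $P(A)+2\epsilon$, supported on two opposite linear losses, whose integrated slope is $P[\xi1_{A^c}]$. Let $\mathbf 1_x$ denote the point mass at $x$. For $|\lambda|\le2\epsilon$, define the distribution

$$Q_\lambda=\frac1{1+6\epsilon}\Big(P|_{A^c}+\nu+\big(2\epsilon+\tfrac\lambda2\big)\mathbf 1_{x_{-v}}+\big(2\epsilon-\tfrac\lambda2\big)\mathbf 1_{x_v}\Big).$$

Then $H^2(P,Q_\lambda)\le\|P-Q_\lambda\|_1\le14\epsilon$, so $Q_\lambda$ lies in the ball. By (6),

$$(1+6\epsilon)\,\mathcal E_{Q_\lambda}(\theta)=f(\lambda)-\lambda\langle v,\theta\rangle+P[B(\theta)1_{A^c}].\tag{20}$$

Let $\alpha=\sqrt{r/2}/n\le\epsilon$, and suppose that $|\lambda|+\alpha\le2\epsilon$. The two varying atoms have unnormalized mass at least $\epsilon$, so

$$H^2(Q_{\lambda+\alpha},Q_{\lambda-\alpha})\le\frac{\alpha^2}{2\epsilon}=\frac1{4n}.$$

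The $n$-fold products are thus within total variation distance $\frac12$. By (20), the two excess risks sum to at least $\frac12(f(\lambda+\alpha)+f(\lambda-\alpha)-2f(\lambda))$ at every $\theta$. Le Cam's two-point argument gives

$$f(\lambda+\alpha)+f(\lambda-\alpha)-2f(\lambda)\le8\,\mathfrak M.$$

At $\lambda=0$ this yields $f(\alpha)\le8\mathfrak M$. Summing twice then gives $f(j\alpha)\le8j^2\mathfrak M$ whenever $j\alpha\le2\epsilon$. For $0\le\lambda\le\epsilon$, take $j=\lceil\lambda/\alpha\rceil$ to obtain

$$f(\lambda)\le32\Big(1+\frac{n^2\lambda^2}r\Big)\mathfrak M.$$

The supremum over $v$ and $A$ is the first inequality in (19).

### C.2 The Gaussian modulus

We place a Gaussian prior on bounded reweightings of $P$. We then show that the posterior mean of the resulting tilt is dominated by a strictly smaller Gaussian.

*The prior.* Let $N=8n$, $s=2^9$, $\gamma^2=1/(18s^2)$ and $a=\sqrt{1-\gamma^2/2}$. Fix a numerical $\kappa\in(0,\frac14]$ so small that $a':=a(1-\kappa)^{-5}<1$. Inverting $\Sigma$ on its range, which contains $\xi(X)$ almost surely, define

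$$w(x)=\frac s{\sqrt N}\Sigma^{-1/2}\xi(x),\qquad t_Z(x)=[\langle w(x),Z\rangle]_\kappa,\qquad dQ_Z\propto(1+t_Z)\,dP.$$

We have $H^2(P,Q_Z)\le\chi^2(Q_Z\|P)\le2Pt_Z^2\le2s^2\|Z\|^2/N$. Thus $Q_Z$ lies in the ball when $\|Z\|^2\le r$.

Up to an additive constant and the normalizing factor $1+Pt_Z\in[\frac34,\frac54]$, the risk under $Q_Z$ is

$$J_Z(\theta)=P[(1+t_Z)B(\theta)]-\langle\zeta,\theta\rangle,\qquad\zeta:=P[t_Z\xi].$$

Its first term lies between $(1-\kappa)\mathcal E(\theta)$ and $(1+\kappa)\mathcal E(\theta)$. Lemma 1 with $\nu=(N/s^2)P$ shows that

$$\zeta=y-e,\qquad y:=\frac s{\sqrt N}\Sigma^{1/2}Z,\qquad e\text{ negligible}.$$

Let $\Phi(b)=\mathbb E\varphi(by)$ for $b\ge0$. This function is convex and nondecreasing, with $\Phi(0)=0$.

*An experiment with more information.* Write $Z=\sqrt{1-\gamma^2}\,Z_{(1)}+\gamma Z_{(2)}$ with independent standard Gaussians $Z_{(1)}$ and $Z_{(2)}$. Draw $X_1,\dots,X_N$ from $P$, independently of both. Draw conditionally independent signs $Y_i$ with means $t_Z(X_i)$. Let $\mathcal D$ consist of $Z_{(1)}$, all the pairs $(X_i,Y_i)$, and any randomness that the estimator uses.

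Given $Z$, the points with $Y_i=1$ are i.i.d. from $Q_Z$. There are at least $n$ of them except with probability $e^{-n/4}$. Take any estimator and apply it to the first $n$ such points. Replace its output by $0$ if there are too few points, or if the output has $\mathcal E>2D\beta$, where $\beta=2s\sqrt{r/N}$. Call the result $\widehat\theta$.

Since $\|\zeta\|\le2s\|Z\|/\sqrt N$, the second replacement only decreases $J_Z$ when $\|Z\|^2\le r$. It also ensures that, for every $Z$,

$$J_Z(\widehat\theta)-\min J_Z\lesssim D(\sqrt r+\|Z\|)/\sqrt n.$$

The event that $\|Z\|^2>r$ or that there are too few points has probability at most $2e^{-r/C}$. Apply Cauchy–Schwarz on this event and take the infimum over estimators. We obtain

$$\inf_{\widehat\theta}\mathbb E\big[J_Z(\widehat\theta)-\min J_Z\big]\lesssim\mathfrak M+\frac D{\sqrt n}e^{-r/C},\tag{21}$$

where the infimum is over $\mathcal D$-measurable $\widehat\theta\in\Theta$. It remains to bound the left side from below.

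*The optimal value.* We have $-\min J_Z\ge(1+\kappa)\varphi(\zeta/(1+\kappa))\ge\varphi((1-\kappa)\zeta)$. By (15),

$$-\mathbb E[\min J_Z]\ge\Phi\big((1-\kappa)^2\big)-C\delta_r.\tag{22}$$

*The value of an estimator.* Conditioning on $\mathcal D$ and using (15) again,

$$-\mathbb E[J_Z(\widehat\theta)]\le\mathbb E\big[\langle\mathbb E[\zeta\mid\mathcal D],\widehat\theta\rangle-(1-\kappa)\mathcal E(\widehat\theta)\big]\le\mathbb E\varphi\Big(\frac{\mathbb E[y\mid\mathcal D]}{(1-\kappa)^2}\Big)+C\delta_r.\tag{23}$$

The posterior density of $Z_{(2)}$ is proportional to the Gaussian density times $\prod_i(1+Y_it_Z(X_i))$. This product is positive, bounded and Lipschitz. Gaussian integration by parts gives

$$\mathbb E[Z_{(2)}\mid\mathcal D]=\gamma\,\mathbb E\Big[\sum_{i=1}^Nu_iw(X_i)\,\Big|\,\mathcal D\Big],\qquad u_i=\frac{Y_i\,1\{|\langle w(X_i),Z\rangle|<\kappa\}}{1+Y_it_Z(X_i)}.$$

With $y_1=s\Sigma^{1/2}Z_{(1)}/\sqrt N$ and $\Xi$ as in Lemma 2, it follows that

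$$\mathbb E[y\mid\mathcal D]=\mathbb E\Big[\sqrt{1-\gamma^2}\,y_1+\frac{\gamma^2s^2}N\Xi u\,\Big|\,\mathcal D\Big].$$

Jensen's inequality removes this conditional expectation from (23). Given $Z_{(1)}$, $Z_{(2)}$ and the $X_i$, the $u_i$ are independent, have mean zero, and are bounded by $2$. We may therefore replace $u$ by $3Z'$, with $Z'$ independent of everything else. Lemma 2 and (15) then let us replace $\Xi$ by $\Xi_0$, at the cost of another factor $(1-\kappa)^{-1}$ and another term $C\delta_r$.

The matrix $\Xi$ is independent of $y_1$. Given $\Xi$, the vector $\sqrt{1-\gamma^2}\,y_1+3\gamma^2s^2\Xi_0Z'/N$ is thus a centered Gaussian with covariance at most

$$(1-\gamma^2+9\gamma^4s^2)\operatorname{Cov}(y)=a^2\operatorname{Cov}(y).$$

Hence

$$-\mathbb E[J_Z(\widehat\theta)]\le\Phi\big(a(1-\kappa)^{-3}\big)+C\delta_r\le a'\,\Phi\big((1-\kappa)^2\big)+C\delta_r.\tag{24}$$

By (22) and (24), the left side of (21) is at least $(1-a')\Phi((1-\kappa)^2)-C\delta_r$. Here $1-a'$ is a positive numerical constant, and

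$$\Phi\big((1-\kappa)^2\big)\ge\Phi(\tfrac12)=\omega(4N/s^2)\ge\omega(c_0n).$$

This proves the second inequality in (19). ∎

## D Proof of Theorem 4

The variational formulas for $h_\tau$ and $\psi_\tau$ show that

$$u+h_\tau(u)\le\psi_\tau(u)\le u+\frac{u^2}{2\tau}.$$

Apply Lemma 3 with $K=\Theta\times[0,M]$, $z=(\theta,c)$, $f(z,x)=\ell(\theta,x)-c$ and $\Omega=0$. The average of the $c_S$ has the same expectation as a single $c_S$. Therefore

$$\mathbb E[R(\bar\theta_n^{\,\tau})]\le\mathbb E\big[c_S+P_S\psi_\tau(\ell(\theta_S)-c_S)\big]+\frac{16\tau(d+1)}n+\frac{C(D+M)\sqrt d}n.$$

Fix $\theta\in\Theta$, and compare the minimizer $(\theta_S,c_S)$ with $(\theta,R(\theta))$. The first term on the right is at most

$$R(\theta)+\mathbb E\psi_\tau\big(\ell(\theta,X)-R(\theta)\big)\le R(\theta)+\frac{\operatorname{Var}(\ell(\theta,X))}{2\tau}.$$

Undoing the normalization $L=1$ completes the proof. ∎

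## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

The pointwise bound follows from $|t-[t]_\kappa|\le t^2/\kappa$ and $\int\langle w,Z\rangle^2d\nu\le\|Z\|^2$.

The map $\eta$ is odd and Lipschitz. For almost every $Z$, its $i$th coordinate has gradient $\int1\{|\langle w,Z\rangle|>\kappa\}\,u_iw\,d\nu$. The hypothesis on $w$ implies Bessel's inequality, $\|\int fw\,d\nu\|^2\le\int f^2d\nu$. Applying the Gaussian Poincaré inequality to each coordinate, and then Markov's inequality, gives

$$\mathbb E\|\eta(Z)\|^2\le\int\|u\|^2\,\mathbb P(|\langle w,Z\rangle|>\kappa)\,d\nu\le\frac9{\kappa^2}\int\|w\|^2d\nu\le\frac{9q}{\kappa^2}.$$

Negligibility follows because $\mathbb Ee^{\|Z\|^2/4}=2^{q/2}$. ∎

### E.2 Proof of Lemma 2

We work on the range of $\Sigma$, where $T=N\Sigma$ is invertible. Let $\Xi_0$ be the Frobenius projection of $\Xi$ onto the closed convex set $\{A:AA^\top\preceq T\}$, and let $U=\|\Xi-\Xi_0\|_F$.

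Put $G=\Xi\Xi^\top$, and write $\Xi=G^{1/2}O$ with $\|O\|_{\rm op}\le1$. The matrix $T^{1/2}O$ belongs to the convex set, so $U\le\|G^{1/2}-T^{1/2}\|_F$. Let $(p_i,\sigma_i)$ and $(q_j,\tau_j)$ be orthonormal eigenpairs of $G$ and $T$. Then

$$p_i^\top(G-T)q_j=(\sqrt{\sigma_i}+\sqrt{\tau_j})\,p_i^\top(G^{1/2}-T^{1/2})q_j.$$

Hence $U^2\le\|(G-T)T^{-1/2}\|_F^2$. By independence and $\|\xi\|\le2$,

$$\mathbb EU^2\le N\,\mathbb E\big[\|\xi\|^2\,\xi^\top T^{-1}\xi\big]\le4d.$$

The distance $U$ is a convex, $1$-Lipschitz function of independent columns, each lying in a set of diameter $4$. For such functions, Talagrand's convex distance inequality [10, Chapter 7] gives $\mathbb P(U\ge\operatorname{med}U+t)\le2e^{-t^2/64}$. Since $\operatorname{med}U\le\sqrt{8d}$, we have $\mathbb Ee^{U^2/C}\le e^{Cd}$.

Given $\Xi$, the vector $V=(\Xi-\Xi_0)Z'$ satisfies $\mathbb E\|V\|^2=U^2$. Gaussian concentration also gives $\mathbb Ee^{t\|V\|}\le e^{tU+t^2U^2/2}$. Taking expectations with $t$ a small constant shows that $V/n$ is negligible. ∎
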